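# Optimal Relative Condition Numbers for Statistical Preconditioning Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical preconditioning accelerates distributed optimization by using the loss on $n$ samples as a mirror map. For least squares with condition number $\kappa$, the resulting relative condition number is $\widetilde O(1+\kappa/n)$. For other losses, the known dimension-free bounds decay only as $n^{-1/2}$. We determine the right rate. For logistic regression and similar losses, we prove a multiplicative concentration inequality for Hessians that holds uniformly over a ball. It shows that $n\asymp\kappa\gamma$ samples give a constant relative condition number, where $\gamma$ is a log-determinant effective dimension. No preconditioner built from fewer samples achieves this in the worst case. For losses whose second derivative is merely Lipschitz, we show that the rate $n^{-1/2}$ cannot be improved. For logistic regression with Gaussian features, the factor $\kappa$ is replaced by the standard deviation of the logits, and this is again tight. The upper bounds follow from one theorem, which turns matrix concentration at a fixed parameter into uniform concentration.

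## 1 Introduction

We consider regularized linear prediction over a closed convex set $\mathcal X\subset\mathbb R^d$ contained in a ball of radius $D$,
$$x^*:=\operatorname*{argmin}_{x\in\mathcal X}\Big\{F(x):=\mathbb E_{(a,y)\sim P}\,\ell(a^\top x,y)+\frac\lambda2\|x\|^2\Big\}.\tag{1}$$
In distributed learning, $P$ is the uniform distribution on a dataset spread over many machines, and each gradient of $F$ costs one round of communication. Suppose that $\|a\|\le R$ and $0\le\ell''\le1$. The number of rounds used by gradient methods is then governed by $\kappa:=R^2/\lambda$, which is large at the usual levels of regularization.

Statistical preconditioning [1, 2, 3] reduces this cost. A server that holds $n$ samples from $P$ forms
$$\phi_\mu(x):=\frac1n\sum_{i=1}^n\ell(a_i^\top x,y_i)+\frac{\lambda+\mu}2\|x\|^2$$
and takes the steps
$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\ \langle\nabla F(x_t),x\rangle+2\,\mathcal D_{\phi_\mu}(x,x_t),\tag{2}$$
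where $\mathcal D_\phi$ is the Bregman divergence of $\phi$. For methods of this kind [4, 5], the role of $\kappa$ is played by the *relative condition number*
$$\operatorname{cond}(F,\phi):=\inf\big\{\beta/\alpha:\ \alpha,\beta>0,\ \ \alpha\nabla^2\phi(x)\preceq\nabla^2F(x)\preceq\beta\nabla^2\phi(x)\ \text{ for all }x\in\mathcal X\big\}.$$

For *quadratic* losses, the Hessian does not depend on $x$. Hendrikx, Xiao, Bubeck, Bach and Massoulié [3] used a multiplicative matrix inequality to obtain $\operatorname{cond}(F,\phi_\mu)=O(1+\kappa\log d/n)$ for a suitable $\mu$.

For *non-quadratic* losses, the empirical Hessian must concentrate at all points of $\mathcal X$ at once. When $\ell''$ is $M$-Lipschitz, [3] proved an additive bound that gives
$$\operatorname{cond}(F,\phi_\mu)=O\Big(1+\frac{\kappa(1+B)}{\sqrt n}\Big),\qquad B:=MRD.\tag{3}$$
Even and Massoulié [6] obtained bounds in terms of effective dimensions for sub-Gaussian features, confirming a conjecture of [3]. Their bounds are also additive and also decay as $n^{-1/2}$. In both works, the sample size that guarantees a constant relative condition number grows as $\lambda^{-2}$ on a fixed ball, against $\lambda^{-1}$ for least squares.

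It has remained unknown whether this gap is real, even for logistic regression. Our *goal* is to find the best relative condition number that $n$ samples can provide.

### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_A^2:=x^\top Ax$. We write $\pm A\preceq A'$ for $-A'\preceq A\preceq A'$. The letters $c,C$ denote positive universal constants, and $g$ is a standard Gaussian vector or scalar.

For a sample $z=(a,y)$, let $h(x,z):=\ell''(a^\top x,y)\,aa^\top$. We write $P$ and $P_n$ for population and sample averages, and set $H(x):=Ph(x,\cdot)$ and $H_n(x):=P_nh(x,\cdot)$. Our results concern the event
$$\mathcal E(\varepsilon,\Lambda):=\big\{\pm(H_n(x)-H(x))\preceq\varepsilon\,(H(x)+\Lambda)\ \text{ for all }x\in\mathcal X\big\}.$$
The effective dimension of $S\succeq0$ is $d_\mu(S):=\operatorname{tr}S(S+\mu I)^{-1}$. It is at most $\log\det(I+S/\mu)$. Finally,
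$$\gamma(B):=d\log(1+B^2/d),\qquad\text{so that}\qquad \tfrac12\min\{d,B^2\}\le\gamma(B)\le B^2.$$

### 1.2 Overview of our contributions

For a class of losses that contains the logistic loss, we improve (3) to
$$\operatorname{cond}(F,\phi_\mu)=O\Big(1+\frac{\kappa\,(\gamma(B)+\log(2\min\{d,n\}))}{n}\Big).$$
We also prove a lower bound for *every* preconditioner computed from the sample. For logistic regression, in the parameter range specified in Section 4, the number $n^*(K)$ of samples needed to guarantee relative condition number $K\ge4$ satisfies
$$\frac{c\,\kappa\,\gamma(B)}{K\log^2K}\ \le\ n^*(K)\ \le\ \frac{C\,\kappa\,\gamma(B)}{K}.\tag{4}$$
The two sides match for constant $K$. In general they differ by a factor $\log^2K$, which we do not remove.

As an example, the a priori bound $\|x^*\|^2\le2\log2/\lambda$ gives $B^2\asymp\kappa$. In high dimension, (3) then asks for $\kappa^3$ samples, and (4) shows that the right order is $\kappa^2$.

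We show further that (3) is optimal if $\ell''$ is only assumed bounded and Lipschitz. The fast rate therefore needs more structure than [3] assumed.

For logistic regression with features $\mathcal N(0,\Sigma)$ and $D^2=O(1/\lambda)$, about $(1+s)\log\det(I+\Sigma/\lambda)$ samples suffice, where $s$ bounds the standard deviation of the logits. This is tight for isotropic features. For fixed $s$ and an exponentially decaying spectrum, it is polylogarithmic in $1/\lambda$.

### 1.3 Other related work

Additive uniform bounds on empirical Hessians appear in [2, 7, 8]. Multiplicative bounds at one fixed point are standard in the analysis of sketched and subsampled Newton methods (e.g., [9]). For self-concordant losses, a volumetric net makes them uniform at the cost of a factor $d\log(2+B)$, which is vacuous in high dimension. For bounded features and scalar losses, the covering arguments of [10, 11] offer another route to a $1/n$ rate, with extra logarithmic factors. We are not aware of their use for Hessians, or of earlier lower bounds for this problem.

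Our method is PAC-Bayesian. Gaussian perturbation of a linear predictor goes back to margin bounds [12], and [13] combined such bounds with chaining. The approach was applied to covariance matrices in [14, 15]. Closest to our Gaussian result is the work of Chardon, Lerasle and Mourtada [16]. They smooth over the parameter to bound logistic Hessians from below near the true parameter, once $n\gtrsim(1+s)d$. Our bound is two-sided, covers a whole ball, and involves only the effective dimension. We show that the two-sided statement requires an extra factor $\log s$.

Our lower bounds concern the relative condition number and do not limit the round complexity of arbitrary algorithms. With bounded features, variance-reduced methods reach $\widetilde O(1+\sqrt{\kappa/n})$ rounds without a uniform preconditioner, using fresh samples [17] or reused ones [18].

## 2 Preliminaries

We first relate the event $\mathcal E$ to preconditioning, and then state the tool behind all our upper bounds.

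**Lemma 1.** *On $\mathcal E(\frac12,\mu I)$, we have $\operatorname{cond}(F,\phi_\mu)\le3(1+\mu/\lambda)$.*

Indeed, $\nabla^2\phi_\mu$ then lies between $\frac12$ and $\frac32$ times $\nabla^2F+\mu I$, and $\mu I\preceq(\mu/\lambda)\nabla^2F$.

**Assumption 1.** For each $y$, the loss $\ell(\cdot,y)$ is of class $C^4$, with $0\le\ell''\le1$, $|\ell'''|\le M\ell''$ and $|\ell''''|\le M^2\ell''$.

The logistic loss satisfies this with $M=1$. The log-cosh and pseudo-Huber losses satisfy it with $M=2$. The third-order condition is the generalized self-concordance of Bach [19]. The fourth-order condition only saves logarithmic factors in $1/\varepsilon$ (Remark A.1).

**Definition 1.** Let $\Gamma\succ0$. A family of positive semidefinite matrices $h(x,z)$, of class $C^2$ in $x$ and integrable in $z$, is *$\Gamma$-regular* if every function $q(x)=v^\top h(x,z)v$ satisfies
$$\|\Gamma^{1/2}\nabla q\|\le q\qquad\text{and}\qquad|\operatorname{tr}(\Gamma\nabla^2q)|\le q.$$

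Under Assumption 1, the Hessian is $\Gamma$-regular whenever $M^2a^\top\Gamma a\le1$ for all features $a$. The next result applies to any $\Gamma$-regular family and does not require independent samples. Its proof is in Appendix A.1.

**Theorem 1 (From pointwise to uniform concentration).** *Let $h$ be $\Gamma$-regular, $k\ge1$, $m>0$ and $\psi(u):=\sqrt{u/m}+u/m$. Suppose that measurable families $V(x)\succ0$ and $\overline V(x)\succeq H(x)$ have the following properties.*

*(a) For each $x\in\mathbb R^d$, each symmetric $X(z)$ with $\pm X(z)\preceq h(x,z)$, and each $t\ge0$, we have $\pm(P_n-P)X\preceq\psi(k+t)V(x)$ with probability at least $1-e^{-t}$.*

*(b) For all $x\in\mathcal X$, $v\in\mathbb R^d$ and $\tau\in(0,1]$, we have $\|v^\top V(x+\sqrt\tau\,\Gamma^{1/2}g)v\|_{L^2}\le v^\top\overline V(x)v$.*

*Fix $x_0\in\mathbb R^d$, $\Pi\succeq\Gamma$ and $\delta\in(0,1)$, and set*
$$\bar k:=k+\log\det(\Pi\Gamma^{-1})+\sup_{x\in\mathcal X}\|x-x_0\|_{\Pi^{-1}}^2+\log(1/\delta).$$
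*If $\bar k\le m$, then with probability at least $1-\delta$,*
$$\pm(H_n(x)-H(x))\preceq C\sqrt{\bar k/m}\;\overline V(x)\qquad\text{for all }x\in\mathcal X.$$

The cost of uniformity is thus one additive term next to $\log(1/\delta)$. The deviation at $x$ is still measured in the geometry at $x$, which is what yields the fast rate.

## 3 Sharp uniform bounds for bounded and sub-Gaussian features

### 3.1 The bounded case

Suppose that the features lie in a compact set $\mathcal A\subset\{\|a\|\le R\}$. Define
$$\gamma_{\mathcal A}:=\max_\omega\ \log\det\Big(I+M^2D^2\int aa^\top d\omega(a)\Big),$$
where $\omega$ ranges over probability measures on $\mathcal A$. Concavity of the logarithm gives $\gamma_{\mathcal A}\le\gamma(B)$. The following result is proved in Appendix A.2.

**Theorem 2.** *Let Assumption 1 hold, and let $\varepsilon,\delta\in(0,1)$ and $\mu>0$. The samples may be i.i.d., or drawn without replacement from a finite dataset. Then $\mathcal E(\varepsilon,\mu I)$ has probability at least $1-\delta$, provided that*
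$$n\ge\frac{CR^2}{\mu\,\varepsilon^2}\Big(\gamma_{\mathcal A}+\log\frac{2+d_\mu(\mathbb E\,aa^\top)}{\delta}\Big).$$

Since $d_\mu(\mathbb E\,aa^\top)\le\min\{d,R^2/\mu\}$, Lemma 1 gives the announced rate.

**Corollary 1.** *Take $\mu=CR^2\big(\gamma_{\mathcal A}+\log(2\min\{d,n\}/\delta)\big)/n$. With probability at least $1-\delta$,*
$$\operatorname{cond}(F,\phi_\mu)\le3+\frac{3C\kappa}{n}\Big(\gamma_{\mathcal A}+\log\frac{2\min\{d,n\}}\delta\Big).$$

**Remark 3.1.** Theorem 2 also holds for softmax regression on a Frobenius ball of radius $D$, with $8R^2D^2$ in place of $\gamma_{\mathcal A}$ and $R^2/\mu$ in place of $d_\mu$. The bound does not depend on the number of classes. See Appendix C.3.

### 3.2 The sub-Gaussian case

In Theorem 2 the complexity of $\mathcal X$ is multiplied by $R^2/\mu$. Light tails allow a much smaller multiplier. We prove the next result in Appendix A.3.

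**Theorem 3.** *Let Assumption 1 hold. Suppose that the samples are i.i.d. and that $\mathbb E\,e^{a^\top v}\le e^{v^\top\Sigma v/2}$ for all $v$, where $\Sigma\succ0$. For $\varepsilon,\delta\in(0,1)$ and $\mu>0$, set*
$$k_\mu:=\log\det\big(I+(M^2D^2+\mu^{-1})\Sigma\big)+\log(2n/\delta).$$

*(i) For any $\eta\in(0,1]$, the event $\mathcal E(\varepsilon,\eta\Sigma+\mu I)$ has probability at least $1-\delta$ if $n\ge Ck_\mu\log(e/\eta)/(\eta\varepsilon^2)$.*

*(ii) Suppose that the loss is logistic, $a\sim\mathcal N(0,\Sigma)$, and $\|x\|_\Sigma\le s$ on $\mathcal X$. Then $\mathcal E(\varepsilon,\mu I)$ has probability at least $1-\delta$ if $n\ge C(1+s)k_\mu/\varepsilon^2$.*

For $n\ge Ck_\lambda$, part (i) and Lemma 1 give a preconditioner with relative condition number
$$O\Big(1+\frac{\|\Sigma\|}\lambda\cdot\frac{k_\lambda}n\log\frac{en}{k_\lambda}\Big).$$
Part (ii) gives $\operatorname{cond}(F,\phi_\lambda)\le6$ once $n\ge C(1+s)k_\lambda$.

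**Remark 3.2.** Taking $\eta=1$ and $\mu=\|\Sigma\|$ in (i) gives the additive bound $\sup_{x\in\mathcal X}\|H_n(x)-H(x)\|\le C\|\Sigma\|\sqrt{k_\mu/n}$ for $n\ge Ck_\mu$. Here $k_\mu\le(M^2D^2+\|\Sigma\|^{-1})\operatorname{tr}\Sigma+\log(2n/\delta)$. This is the kind of estimate proved in [6]. Under our stronger assumption on the loss, it involves the spectrum only through $\operatorname{tr}\Sigma$ and $\|\Sigma\|$.

## 4 Lower bounds

Let $\mathcal X=\{\|x\|\le D\}$. Consider any rule, possibly randomized, that maps $n$ i.i.d. samples to a twice differentiable function $\phi$. The rule may know $\ell,R,D$ and $\lambda$. Call it *$K$-accurate* if, for every $P$ with $\|a\|\le R$, we have $\operatorname{cond}(F,\phi)\le K$ with probability at least $4/5$.

**Theorem 4.** *Let $K\ge2$ and $B=RD$.*

*(i) For the logistic loss, suppose that $d\ge2$, $B\ge C\log K$ and $\kappa\ge CK(1+B/\sqrt d)$. Every $K$-accurate rule has*
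$$n\ge\frac{c\,\kappa\,\gamma(B)}{K\log^2K}.$$

*(ii) For a loss with $\ell''(t)=\min\{1,\max\{t,0\}\}$, suppose that $B\ge1$, $\kappa\ge CK$ and $d\ge C(\kappa B/K)^2$. Every $K$-accurate rule has $n\ge c\,(\kappa B/K)^2$.*

The proof is in Appendix A.4. To obtain (4), assume in addition to the conditions of (i) that $K\ge4$ and $B^2\ge\log\kappa$. Apply Theorem 2 and Lemma 1 with $\mu=\lambda K/12$. The logarithmic term is at most $C\min\{d,\log\kappa\}\le C\gamma(B)$, so it is absorbed. Part (ii) matches (3).

The last result of this section shows that Theorem 3(ii) is tight. Its proof is in Appendix A.5.

**Proposition 1.** *Let the loss be logistic, $a\sim\mathcal N(0,I_d)$ with $d\ge3$, $D=s\ge C$ and $\mu=1/s$. If $\mathcal E(\frac12,\mu I)$ has probability greater than $1/2$, then $n\ge c\,s\,d\log s$.*

For these parameters and constant $\delta$, Theorem 3(ii) applies once $n\ge C\,s\,d\log s$.

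## 5 An adaptive method that does not need the effective dimension

The values of $\mu$ given above depend on quantities that the server may not know. They can be found by doubling after each rejected step. Such rules are familiar from backtracking line search, and [20] uses one to select a sketch size for least squares.

**Algorithm 1.** Start from $x_0\in\mathcal X$ and $\mu=\lambda$, and repeat the following steps.

1. Compute a candidate $x^+$ from $x_t$ by (2).
2. Obtain $F(x^+)$ and $\nabla F(x^+)$ in one round of communication.
3. If $\mathcal D_F(x^+,x_t)\le2\mathcal D_{\phi_\mu}(x^+,x_t)$, accept $x_{t+1}:=x^+$. Otherwise, reject $x^+$ and double $\mu$.

**Theorem 5.** *Let $\bar\mu\ge\lambda$. On $\mathcal E(\frac12,\bar\mu I)$, Algorithm 1 rejects at most $\log_2(\bar\mu/\lambda)$ candidates, and for all $t\ge1$,*
$$F(x_t)-F(x^*)\le\frac{2\bar\mu}\lambda\Big(1-\frac\lambda{5\bar\mu}\Big)^t\,\mathcal D_{\phi_\lambda}(x^*,x_0).$$

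The proof is in Appendix A.6. The algorithm attains whichever bound of Section 3 is best for the distribution at hand. For Gaussian logistic regression with $n\ge C(1+s)k_\lambda$, it converges at rate $(4/5)^t$ from every starting point in $\mathcal X$.

When $\bar\mu$ is known, the method can be accelerated. Each proximal subproblem $F+\frac{\bar\mu}2\|\cdot-u\|^2$ has relative condition number at most $3$ with respect to $\phi_{\bar\mu}$. The Catalyst scheme [21] therefore uses $\widetilde O(\sqrt{\bar\mu/\lambda})$ rounds.

## A Proofs of the main results

Write $T_\tau f(x):=\mathbb Ef(x+\sqrt\tau\,\Gamma^{1/2}g)$, so that $T_\tau T_{\tau'}=T_{\tau+\tau'}$. The next lemma is proved in Appendix C.1.

**Lemma 2.** *If $h$ is $\Gamma$-regular, then $e^{-\tau/2}h\preceq T_\tau h\preceq e^{\tau/2}h$. Moreover, for all $x$ and $v$,*
$$\|v^\top H(x+\sqrt\tau\,\Gamma^{1/2}g)v\|_{L^4}\le e^{2\tau}\,v^\top H(x)v.$$

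### A.1 Proof of Theorem 1

**Decomposition into scales.** Let $\tau_j:=2^{-j}$. Set $X_0:=h$ and $X_j:=\tau_j^{-1}(h-T_{\tau_j}h)$ for $j\ge1$. Lemma 2 gives $\pm X_j\preceq h$. For $j\ge1$ we have $\tau_jT_{\tau_j}X_j=T_{\tau_j}h-T_{\tau_{j-1}}h$. Therefore, for every $J$,
$$T_{\tau_J}h=\sum_{j=0}^J\tau_j\,T_{\tau_j}X_j.\tag{5}$$

**The good event.** For $u\in\mathbb R^d$, let $Z_j(u)$ be the least $t\ge0$ such that $\pm(P_n-P)X_j(u,\cdot)\preceq\psi(k+t)V(u)$. By (a), $\mathbb P(Z_j(u)>t)\le e^{-t}$, and hence $\mathbb E\,e^{Z_j(u)/2}\le2$.

Let $\pi_j:=\mathcal N(x_0,\tau_j\Pi)$. Fubini's theorem, Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$\int e^{Z_j/2}\,d\pi_j\le A_j:=2^{j+2}/\delta\qquad\text{for all }j\ge0.\tag{6}$$
Fix a sample that satisfies (6), and fix any $x\in\mathcal X$. The rest of the argument is deterministic.

**Change of measure.** Let $\rho_j:=\mathcal N(x,\tau_j\Gamma)$. Since $\Gamma\preceq\Pi$, at the point $u=x+\sqrt{\tau_j}\,\Gamma^{1/2}g$ we have
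$$\log\frac{d\rho_j}{d\pi_j}(u)\le\frac12\log\det(\Pi\Gamma^{-1})+\frac{\|x-x_0\|^2_{\Pi^{-1}}}{2\tau_j}+\frac{(x-x_0)^\top\Pi^{-1}\Gamma^{1/2}g}{\sqrt{\tau_j}}.$$
The last term is a centered Gaussian with variance at most $\|x-x_0\|_{\Pi^{-1}}^2/\tau_j$. So the positive part of the left side has $L^2(\rho_j)$ norm at most $C\bar k/\tau_j$.

Next, let $Y_j:=A_j^{-1}e^{Z_j/2}\,d\pi_j/d\rho_j$. By (6), its mean under $\rho_j$ is at most $1$. Hence $\rho_j(\log Y_j>t)\le e^{-t}$ and $\|(\log Y_j)_+\|_{L^2(\rho_j)}\le\sqrt2$. Since
$$0\le Z_j/2=\log A_j+\log Y_j+\log(d\rho_j/d\pi_j),$$
we obtain $\|k+Z_j\|_{L^2(\rho_j)}\le C\bar k/\tau_j$. With $r:=\bar k/m\le1$, it follows that
$$\|\psi(k+Z_j)\|_{L^2(\rho_j)}\le C\big(\sqrt{r/\tau_j}+r/\tau_j\big).$$
For any vector $v$, the Cauchy–Schwarz inequality and (b) now give
$$\big|v^\top(P_n-P)T_{\tau_j}X_j(x,\cdot)\,v\big|\le\int\psi(k+Z_j(u))\,v^\top V(u)v\,d\rho_j(u)\le C\big(\sqrt{r/\tau_j}+r/\tau_j\big)\,v^\top\overline V(x)v.\tag{7}$$

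**Summing the scales.** Let $J$ be the least integer with $\tau_J\le\sqrt r$, and write $\tilde h:=T_{\tau_J}h(x,\cdot)$. By (5) and (7),
$$\pm(P_n-P)\tilde h\preceq C\big(\sqrt r+(J+1)r\big)\overline V(x)\preceq C\sqrt r\,\overline V(x).$$
Lemma 2 gives $P\tilde h\preceq2\overline V(x)$, so that $P_n\tilde h\preceq C\overline V(x)$. It also gives $\pm(h-\tilde h)\preceq\tau_J\tilde h$. Consequently,
$$\pm(P_n-P)(h-\tilde h)\preceq\tau_J(P_n\tilde h+P\tilde h)\preceq C\sqrt r\,\overline V(x).$$
Adding the last two displays proves the theorem. ∎

**Remark A.1.** Suppose that the fourth-order condition is dropped from Assumption 1. When $M^2a^\top\Gamma a\le1$, the perturbation changes $\ell''$ by a factor at most $e^{\sqrt\tau|g|}$, for a scalar Gaussian $g$. For $\tau\le1$, Lemma 2 then holds with $C\sqrt\tau$ in the exponents. Normalize $X_j$ by $C\sqrt{\tau_j}$ and stop at $\tau_J\le r$. The sum over scales becomes $C\sqrt r\log(e/r)$. Theorems 2 and 3(i) thus hold with $\varepsilon^2$ replaced by $\varepsilon^2/\log^2(e/\varepsilon)$, and Corollary 1 is unchanged.

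### A.2 Proof of Theorem 2

We may assume that $\gamma_{\mathcal A}>0$, since otherwise all features vanish. We choose $\Gamma$ by the Kiefer–Wolfowitz argument from optimal design. Let $\Sigma_*$ be the second moment of a measure that attains $\gamma_{\mathcal A}$, and let $N:=\Sigma_*+(MD)^{-2}I$. The derivative of the objective toward a point mass at $a\in\mathcal A$ is nonpositive, so
$$a^\top N^{-1}a\le\operatorname{tr}(N^{-1}\Sigma_*)\le\gamma_{\mathcal A}.$$
Hence $h$ is $\Gamma$-regular for $\Gamma:=(M^2\gamma_{\mathcal A}N)^{-1}$.

Take $\Pi:=(D^2/\gamma_{\mathcal A})I\succeq\Gamma$, and let $x_0$ be the center of a ball of radius $D$ containing $\mathcal X$. Then $\log\det(\Pi\Gamma^{-1})=\gamma_{\mathcal A}$, and $\|x-x_0\|^2_{\Pi^{-1}}\le\gamma_{\mathcal A}$ on $\mathcal X$.

Set $V(x):=H(x)+\mu I$. Condition (b) holds with $\overline V=e^2V$, by Lemma 2. Since $H(x)\preceq\mathbb E\,aa^\top$, Lemma 4 in Appendix B gives condition (a) with
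$$m=\frac{n\mu}{8R^2},\qquad k=\log\big(8+8d_\mu(\mathbb E\,aa^\top)\big).$$
Theorem 1 completes the proof. ∎

### A.3 Proof of Theorem 3

In case (ii), set $\eta:=0$ and $M:=1$. In both cases, let $S(x):=H(x)+\eta\Sigma$. Since $\mathbb E\,aa^\top\preceq\Sigma$, we have $S(x)\preceq2\Sigma$ and $d_\mu(S(x))\le2k_\mu$. We use the following moment bound, proved in Appendix C.2.

**Lemma 3.** *For all $x,v\in\mathbb R^d$ and all integers $j\ge2$,*
$$\mathbb E\,(v^\top h(x,z)v)^j\le j!\,p(x)^{1-j}\,(v^\top S(x)v)^j,$$
*where $p(x)=c\eta/\log(e/\eta)$ in case (i) and $p(x)=c/(1+\|x\|_\Sigma)$ in case (ii). In case (ii), we also have $H(x)\succeq c(1+\|x\|_\Sigma)^{-3}\Sigma$.*

**Truncation.** Define
$$\nu:=(M^2D^2+\mu^{-1})^{-1},\qquad u:=6\log n+\log(2/\delta),\qquad\theta:=2d_\nu(\Sigma)+3u\le Ck_\mu.$$
The inequality of [22] states that if $\mathbb E\,e^{\xi^\top v}\le e^{\|v\|^2/2}$ for all $v$ and $A\succeq0$, then $\xi^\top A\xi\le\operatorname{tr}A+2\sqrt{u\operatorname{tr}A^2}+2u\|A\|$ with probability at least $1-e^{-u}$. Applied to $\xi=\Sigma^{-1/2}a$, it shows that the set $G:=\{a:a^\top(\Sigma+\nu I)^{-1}a\le\theta\}$ has probability at least $1-e^{-u}$.

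Let $h':=h\,\mathbf 1_G$, with population and sample means $H'$ and $H'_n$. With probability at least $1-\delta/2$, every sample lies in $G$, and then $H_n=H_n'$. The Cauchy–Schwarz inequality and $\mathbb E(a^\top v)^4\le16\|v\|_\Sigma^4$ give
$$0\preceq H(x)-H'(x)\preceq4n^{-3}\Sigma\qquad\text{for all }x\in\mathbb R^d.\tag{8}$$
The assumption on $n$, together with the last part of Lemma 3 in case (ii), gives
$$4n^{-3}\Sigma\preceq\tfrac\varepsilon2S(x)\qquad\text{for all }x\in\mathcal X.\tag{9}$$

**Application of Theorem 1.** The family $h'$ is $\Gamma$-regular for $\Gamma:=(M^2\theta)^{-1}(\Sigma+\nu I)^{-1}$. Take $\Pi:=(M^2\theta\nu)^{-1}I$ and $x_0$ as before. Then $\log\det(\Pi\Gamma^{-1})\le k_\mu$, and $\|x-x_0\|_{\Pi^{-1}}^2\le\theta$ on $\mathcal X$.

Let $p_0$ be the constant value of $p$ in case (i), and $c/(1+s)$ in case (ii). Set
$$b(x):=\max\{1,p_0/p(x)\},\qquad V(x):=b(x)\,(S(x)+\mu I).$$
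Since $h'\preceq h$, Lemmas 3 and 5 give condition (a) with $k=2k_\mu+2$ and $m=c\,np_0$.

We now check (b). Let $x\in\mathcal X$ and $\xi:=\sqrt\tau\,\Gamma^{1/2}g$. In case (i), $b\equiv1$. In case (ii), $b(x+\xi)\le1+\|\xi\|_\Sigma$ and $\operatorname{tr}(\Gamma\Sigma)\le1$. In both cases, $\|b(x+\xi)\|_{L^4}\le C$. Hölder's inequality, (8), Lemma 2 for $h'$, and (9) give
$$\|v^\top V(x+\xi)v\|_{L^2}\le C\,v^\top\big(H'(x)+4n^{-3}\Sigma+\eta\Sigma+\mu I\big)v\le C\,v^\top(S(x)+\mu I)v.$$
So (b) holds with $\overline V=C(S+\mu I)$.

Apply Theorem 1 with failure probability $\delta/2$. Since $\bar k\le Ck_\mu$, it gives $\pm(H_n'-H')\preceq\frac\varepsilon2(S+\mu I)$ on $\mathcal X$. Combining this with (8) and (9) proves both parts. ∎

### A.4 Proof of Theorem 4

**A family of distributions.** Take $k$ blocks, each consisting of $N\ge600$ points $a_{j,i}$, all distinct and nonzero. A parameter $\theta=(\theta_1,\dots,\theta_k)$ marks one point in each block as missing. The distribution $P_\theta$ gives mass $q\le1/(k(N-1))$ to every other point and puts the remaining mass at $a=0$. Labels are uniform and independent of the features.

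Let $F_\theta$ be the corresponding objective. For a fixed unit vector $e_0$, write $G_\theta(x):=e_0^\top\nabla^2F_\theta(x)e_0$. We will construct points $x_\theta\in\mathcal X$ such that
$$G_\theta(x_{\theta'})>K\,G_\theta(x_\theta)\quad\text{whenever $\theta$ and $\theta'$ differ in at least $k/2$ blocks.}\tag{10}$$

**Reduction.** We claim that (10) forces every $K$-accurate rule to have
$$n>\frac{\log N}{4q}.\tag{11}$$
For a pair as in (10), no $\phi$ has relative condition number at most $K$ for both objectives. Indeed, $\operatorname{cond}(F_\theta,\phi)\le K$ implies $e_0^\top\nabla^2\phi(x_{\theta'})e_0>e_0^\top\nabla^2\phi(x_\theta)e_0$, and $\operatorname{cond}(F_{\theta'},\phi)\le K$ implies the reverse.

Suppose that (11) fails. Draw $\theta$ uniformly, draw the sample from $P_\theta$, and draw $\theta'$ independently from the posterior. The sample has the same joint law with $\theta'$ as with $\theta$. So the rule succeeds for both with probability at least $3/5$.

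Under the posterior, $\theta_j$ is uniform over the unobserved points of block $j$. Their number is $1+Y$, where $Y$ counts the unobserved points of mass $q$. We have
$$\mathbb EY=(N-1)(1-q)^n\ge(N-1)e^{-2nq}\ge(N-1)/\sqrt N\ge24.$$
The indicators that make up $Y$ are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives
$$\mathbb P(\theta_j=\theta_j')=\mathbb E\frac1{1+Y}\le\mathbb P\big(Y\le\tfrac12\mathbb EY\big)+\frac2{\mathbb EY}\le\frac6{\mathbb EY}\le\frac14.$$
By Markov's inequality, $\theta$ and $\theta'$ differ in at least $k/2$ blocks with probability at least $1/2$. Since $3/5+1/2>1$, this is a contradiction, and (11) follows.

**Part (i).** Set $t:=\log(64K)$ and $b:=B/(\sqrt{40}\,t)$. The assumptions give $b\ge600$. Choose
$$k:=\min\{d-1,\lfloor(b/600)^2\rfloor\},\qquad N:=\lfloor b/\sqrt k\rfloor,\qquad q:=\frac{32K}{\kappa k}.$$
Then $600\le N\le850+B/\sqrt d$, and the assumption on $\kappa$ gives $kNq\le1$.

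Let $e_0,\dots,e_k$ be orthonormal, and index each block by $i\in\{N+1,\dots,2N\}$. Define
$$a_{j,i}:=\frac R{\sqrt2}\Big(e_0+\frac i{2N}e_j\Big),\qquad x_\theta:=\frac{2\sqrt2\,Nt}R\Big(-e_0+\sum_{j=1}^k\frac{2N}{\theta_j}e_j\Big).$$
We have $\|a_{j,i}\|\le R$ and $\|x_\theta\|^2\le40kN^2t^2/R^2\le D^2$. The logit $a_{j,i}^\top x_\theta=2Nt(i/\theta_j-1)$ vanishes at $i=\theta_j$, and its absolute value is at least $t|i-\theta_j|$. Since $\ell''(u)\le e^{-|u|}$,
$$G_\theta(x_\theta)\le\lambda+kqR^2\sum_{l\ge1}e^{-tl}\le\lambda+2kqR^2e^{-t}=2\lambda.$$
Each block with $\theta'_j\ne\theta_j$ contains a point of mass $q$ whose logit at $x_{\theta'}$ is zero. Since $\ell''(0)=1/4$,
$$G_\theta(x_{\theta'})\ge\lambda+kqR^2/16>2K\lambda.$$
This proves (10), and (11) gives $n>\kappa k\log N/(128K)$.

It remains to bound $k\log N$. If $k=d-1$, then $N\ge\max\{600,b/(2\sqrt d)\}$, so $k\log N\ge c\gamma(b)$. Otherwise, $k\ge cb^2\ge c\gamma(b)$. By concavity, $\gamma(b)\ge(b/B)^2\gamma(B)\ge c\gamma(B)/\log^2K$.

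**Part (ii).** Take $N:=600$, $k:=\lfloor(\kappa B/(3400K))^2\rfloor$ and $q:=1/(599k)$. The assumptions give $k\ge B^2$ and $d\ge Nk+1$. With orthonormal vectors $e_0$ and $e_{j,i}$, define
$$a_{j,i}:=\frac R{\sqrt2}(e_0+e_{j,i}),\qquad x_\theta:=\frac D{\sqrt k}\sum_{j=1}^ke_{j,\theta_j}.$$
The logit $a_{j,i}^\top x_\theta$ equals $B/\sqrt{2k}\le1$ if $i=\theta_j$, and is zero otherwise. Thus $G_\theta(x_\theta)=\lambda$, while
$$G_\theta(x_{\theta'})\ge\lambda+\frac k2\cdot\frac{qR^2}2\cdot\frac B{\sqrt{2k}}\ge\lambda+\frac{R^2B}{3400\sqrt k}>K\lambda.$$
So (10) holds, and (11) gives $n>k\ge c(\kappa B/K)^2$. ∎

### A.5 Proof of Proposition 1

Select the $\min\{n,d-2\}$ samples with the largest values of $(a_i^\top e_1)^2$, and let $W$ be the sum of these values. There is an $x$ of norm $s$ that is orthogonal to $e_1$ and to all selected samples. At this point,
$$e_1^\top H_n(x)e_1\ge\frac W{4n},\qquad e_1^\top H(x)e_1=\mathbb E\,\ell''(sg)\le\frac1s.$$
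On $\mathcal E(\frac12,\mu I)$, we must therefore have $W\le16n/s$.

Let $C_0$ be a large constant. If $n\le C_0d$, then $W\ge\sum_i(a_i^\top e_1)^2/(3C_0)$. This is at least $n/(9C_0)$ with probability at least $1/2$, which is impossible for large $s$.

If $n>C_0d$, then $n\,\mathbb P(g^2\ge\log(n/d))\ge2d$. With probability at least $1/2$, at least $d$ samples exceed this level, and then $W\ge(d/3)\log(n/d)$. Hence $n/d\ge(s/48)\log(n/d)$. This first gives $n/d\ge s/48$, and then $n\ge c\,s\,d\log s$. ∎

### A.6 Proof of Theorem 5

If $\mu\ge\bar\mu/2$, then $\nabla^2\phi_\mu\succeq\frac12\nabla^2F$ on $\mathcal X$, and the candidate is accepted. So $\mu\le\bar\mu$ throughout, which bounds the number of rejections. It also gives $\nabla^2\phi_\mu\preceq\frac{5\bar\mu}{2\lambda}\nabla^2F$.

For an accepted step, we follow [5]. The acceptance test and the three-point inequality for (2) yield
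$$F(x_{t+1})-F(x^*)+2\mathcal D_{\phi_\mu}(x^*,x_{t+1})\le2\mathcal D_{\phi_\mu}(x^*,x_t)-\mathcal D_F(x^*,x_t)\le2\Big(1-\frac\lambda{5\bar\mu}\Big)\mathcal D_{\phi_\mu}(x^*,x_t).$$
A rejection multiplies $\mathcal D_{\phi_\mu}(x^*,x_t)$ by at most $2$. All rejections together contribute a factor of at most $\bar\mu/\lambda$. ∎

## B Concentration inequalities at a fixed parameter

In this appendix, $h(z)\succeq0$ has mean $H$, and $X(z)$ is symmetric with $\pm X(z)\preceq h(z)$. The function $\psi$ is as in Theorem 1.

### B.1 Bounded matrices

We use the matrix Bernstein inequality with intrinsic dimension. Let $Y(z)$ be symmetric, with $PY=0$, $\|Y\|\le U$ and $PY^2\preceq W$. For $\sigma\ge\sqrt{n\|W\|}+U/3$,
$$\mathbb P\Big(\Big\|\sum_{i=1}^nY(z_i)\Big\|\ge\sigma\Big)\le8\,\frac{\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{\sigma^2/2}{n\|W\|+U\sigma/3}\Big).\tag{12}$$
For independent samples, see [23] and [24, Theorem 7.7.1]. For sampling without replacement, see [20, Theorem 10].

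**Lemma 4.** *Suppose that $\|h\|\le R^2$. Let $m=n\mu/(8R^2)$ and $k\ge\log(8+8d_\mu(H))$. Then $\pm(P_n-P)X\preceq\psi(k+t)(H+\mu I)$ with probability at least $1-e^{-t}$.*

*Proof.* Let a tilde denote conjugation by $(H+\mu I)^{-1/2}$, and let $L:=R^2/\mu$. We can write $\tilde X=\tilde h^{1/2}Q\tilde h^{1/2}$ with $Q$ symmetric and $\|Q\|\le1$. Hence $\tilde X^2\preceq L\tilde h$. The centered matrix $Y:=\tilde X-P\tilde X$ satisfies $\|Y\|\le2L$ and $PY^2\preceq L\tilde H$.

Append a zero row and column to $Y$, and take $W:=L\operatorname{diag}(\tilde H,1)$. Then $\|W\|=L$ and $\operatorname{tr}W/\|W\|=1+d_\mu(H)$. Apply (12) with
$$\sigma=n\psi(k+t)=\sqrt{8nL(k+t)}+8L(k+t).$$
The exponent is at most $-(k+t)$, and the claim follows. ∎

### B.2 Matrices that satisfy a moment condition

The proof of the next lemma adapts the variational argument of [15].

**Lemma 5.** *Let the samples be i.i.d. Suppose that $S\succeq0$ and $p>0$ satisfy $\mathbb E(v^\top hv)^j\le j!\,p^{1-j}(v^\top Sv)^j$ for all $v$ and all $j\ge2$. Let $m=c\,np$ and $k\ge d_\mu(S)+2$. Then $\pm(P_n-P)X\preceq\psi(k+t)(S+\mu I)$ with probability at least $1-e^{-t}$.*

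*Proof.* Conjugate all matrices by $(S+\mu I)^{-1/2}$. We then have $S\preceq I$ and $\operatorname{tr}S\le k$, and must bound the norm of $\Delta:=(P_n-P)X$.

Let $u^\top Su\le6$ and $0<\alpha\le p/12$. Expanding the exponential and using $\log w\le w-1$ gives
$$\log\mathbb E\,e^{\pm\alpha\,u^\top(X-PX)u}\le\sum_{j\ge2}(6\alpha)^jp^{1-j}\le72\alpha^2/p.$$
Define $f_\pm(u):=n(\pm\alpha\,u^\top\Delta u-72\alpha^2/p)\,\mathbf 1\{u^\top Su\le6\}$ and $\pi:=\mathcal N(0,I/k)$. By Markov's inequality, both integrals $\int e^{f_\pm}d\pi$ are at most $2e^t$ with probability at least $1-e^{-t}$.

Let $\xi$ have the law $\pi$ conditioned on $\xi^\top S\xi\le2$, an event of probability at least $1/2$. For $\|v\|\le1$, the law of $v+\xi$ is supported in $\{u^\top Su\le6\}$. By the symmetry of $\xi$, its Kullback–Leibler divergence from $\pi$ is at most $k/2+\log2$. The Donsker–Varadhan inequality gives, for all such $v$,
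$$\big|v^\top\Delta v+\mathbb E_\xi\,\xi^\top\Delta\xi\big|\le\frac{72\alpha}p+\frac{k/2+2\log2+t}{n\alpha}.$$
The choice $v=0$ bounds the term involving $\xi$. So $\|\Delta\|$ is at most twice the right side. Take $\alpha=\frac p{12}\min\{1,\sqrt{(k+t)/(np)}\}$ to conclude. ∎

## C Proofs of auxiliary results

### C.1 Proof of Lemma 2

Let $q(x)=v^\top h(x,z)v$ and $\mathcal Lq:=\operatorname{tr}(\Gamma\nabla^2q)$. The gradient condition gives $q(x+\Gamma^{1/2}u)\le e^{\|u\|}q(x)$. So the stochastic integrals in Itô's formula for $q$ and $q^4$ are martingales, and $\partial_\tau T_\tau f=\frac12T_\tau\mathcal Lf$ for $f\in\{q,q^4\}$. We have $|\mathcal Lq|\le q$ and
$$|\mathcal L(q^4)|=\big|4q^3\mathcal Lq+12q^2\|\Gamma^{1/2}\nabla q\|^2\big|\le16q^4.$$
Grönwall's inequality gives $e^{-\tau/2}q\le T_\tau q\le e^{\tau/2}q$ and $T_\tau(q^4)\le e^{8\tau}q^4$. The statement about $H$ follows from Minkowski's integral inequality. ∎

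### C.2 Proof of Lemma 3

Write $Y:=v^\top h(x,z)v$ and $\sigma^2:=v^\top\Sigma v$.

**Case (i).** We have $Y\le(a^\top v)^2$ and $\mathbb E(a^\top v)^{2j}\le2\,j!\,(2\sigma^2)^j$. The variable $(a^\top v)^2$ exceeds $U:=2\sigma^2\log(2/\eta^2)$ with probability at most $\eta^2$. Splitting at $U$ and using the Cauchy–Schwarz inequality,
$$\mathbb EY^j\le U^{j-1}\,\mathbb EY+\sqrt2\,\eta\,j!\,(4\sigma^2)^j\le j!\,\big(C\sigma^2\log(e/\eta)\big)^{j-1}\,v^\top S(x)v.$$
The claim follows from $\sigma^2\le v^\top S(x)v/\eta$.

**Case (ii).** Let $r:=\|x\|_\Sigma$ and $b:=1+r$. Write $a^\top x=rg$ and $a^\top v=\alpha g+\beta g'$, with independent standard Gaussians $g,g'$ and $\alpha^2+\beta^2=\sigma^2$. Set $w:=\ell''(rg)\le e^{-r|g|}$. Restricting to $|g|\le1/b$, where $w\ge c$, gives
$$\mathbb EY=\alpha^2\,\mathbb E[wg^2]+\beta^2\,\mathbb Ew\ge\frac cb\Big(\frac{\alpha^2}{b^2}+\beta^2\Big).\tag{13}$$
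This proves the lower bound on $H(x)$.

We have $\mathbb Ew^j\le\mathbb Ew\le C/b$. We also have $\mathbb E[w^jg^{2j}]\le C^jj!\,b^{-2j-1}$. For $r\le1$, this follows from $\mathbb Eg^{2j}\le2^jj!$. For $r>1$, it follows from
$$\int_{\mathbb R}e^{-jr|u|}u^{2j}\,du=\frac{2\,(2j)!}{(jr)^{2j+1}}\le\frac{2\cdot4^j}{r^{2j+1}}.$$
Using $(\alpha g+\beta g')^{2j}\le4^j\big((\alpha g)^{2j}+(\beta g')^{2j}\big)$ and then (13), we obtain
$$\mathbb EY^j\le\frac{C^jj!}b\Big(\frac{\alpha^2}{b^2}+\beta^2\Big)^j\le j!\,(Cb)^{j-1}(\mathbb EY)^j.\qquad∎$$

### C.3 Softmax regression

Let $x=(x_1,\dots,x_L)$ be the class weights, and let $p$ be the softmax of the logits $u_l=a^\top x_l$. The Hessian of the cross-entropy loss satisfies $\operatorname{tr}h\le R^2$ and
$$v^\top h\,v=\sum_{l<l'}p_lp_{l'}\,\big(a^\top(v_l-v_{l'})\big)^2.$$
Consider $w:=p_lp_{l'}$ as a function of $u$. The gradient of $\log w$ is $e_l+e_{l'}-2p$, whose squared norm is at most $8$. The Laplacian of $\log w$ is $-2(1-\|p\|^2)\in[-2,0]$. Hence $\|\nabla w\|\le\sqrt8\,w$ and $|\operatorname{tr}\nabla^2w|\le8w$.

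Both inequalities are preserved under nonnegative combinations, so $h$ is $\Gamma$-regular for $\Gamma=I/(8R^2)$. Theorem 1 with $\Pi=\Gamma$, together with Lemmas 2 and 4, proves Remark 3.1. ∎
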